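\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\joint}{\textsc{Joint}}
\newcommand{\fast}{\textsc{FastJoint}}

\title{Limits of Pure Differentially Private Top-$k$ Selection:\\
The Price of the Factor Two in the Joint Exponential Mechanism}
\author{Claude}
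\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far one can improve on the accuracy of the joint exponential
mechanism, which lists the top $k$ of $d$ items under pure $\eps$-differential
privacy. This mechanism (Gillenwater et al., 2022) and its pruned version (Wu
and Zhang, 2024) give a sequence the weight $\exp(-\eps\cdot\text{loss}/2)$.
For $k=1$ the factor two is known to be unnecessary.

\smallskip
We ask for the smallest additive gap in expected loss within which an
$\eps$-private algorithm can match, on every histogram, the joint mechanism run
with budget $c\eps$. The gap is zero for $c\le1$. For $\eps\le1$,
$k\ge\max\{204,\ln^4 d\}$ and $c\ge 1+204/k$, we show that it is
\[
  \Theta\Big(\frac{k}{\eps}\cdot\min\Big\{\frac{1}{(2-c)_+},\ \ln\frac{ed}{k}\Big\}\Big).
\]
The lower bound does not need $k\ge\ln^4d$. It holds on histograms where the
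joint mechanism with the larger budget is likely to be exactly right. So for
large $k$, no algorithm saves a constant fraction of the budget on all inputs.
If an additive $O(k/\eps)$ is tolerated, our algorithm saves any fixed factor
below two, and its expected running time is within the bound of the pruned
mechanism.
\end{abstract}

\section{Introduction}

Lists of the most purchased products, the most read articles and the most
frequent queries are published every day. In the model considered here there
are $d$ items, each client votes for any subset of them, and the task is to
list the $k$ items with the most votes, in order. The votes are personal, so the
list must be \emph{differentially private}~\citep{DMNS06}. We work with pure
$\eps$-differential privacy ($\eps$-DP) throughout.

The theory of private selection has largely concerned worst-case error, up to
constant factors~\citep{MT07,BU17,SU17}. The appeal of the \joint\ mechanism of
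Gillenwater, Joseph, Mu\~noz Medina and Ribero~\citep{GJMR22} lies in its
accuracy on individual inputs. It draws the whole sequence at once, and it is
often exactly right when the top scores are well separated. The \fast\
mechanism of Wu and Zhang~\citep{WZ24} keeps this accuracy and lowers the
running time from $\tilde O(dk)$ to $O(d+k^2/\eps\cdot\ln d)$.

Both mechanisms put only $\eps/2$ in the exponent. This halving is the usual
precaution in the exponential mechanism. For $k=1$ it can be dropped, because a
new client can only raise the scores. Dropping it for larger $k$ would be worth
as much as doubling the privacy budget. This leads to the following question.
\begin{quote}\it
Research Question: For which $c>1$ can an $\eps$-DP algorithm be as accurate,
on every histogram, as \joint\ with budget $c\eps$?
\end{quote}

\paragraph{Our Contributions.}
We measure accuracy by the loss function of \joint, which is the largest amount
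by which the $j$-th reported item falls short of the $j$-th largest score. For
$\eps\le1$ and $k\ge204$, the answer has two thresholds, at $c=1$ and $c=2$.
\begin{itemize}
\item Already for $c=1+204/k$, every $\eps$-DP algorithm is likely to have loss
  $\Omega(k/\eps)$ on some histogram where \joint\ with budget $c\eps$ is
  likely to have loss zero. The bound grows like $1/(2-c)$ as $c$ approaches
  $2$, until it reaches order $k/\eps\cdot\ln(ed/k)$.
\item For every fixed $c\in(1,2)$, one $\eps$-DP algorithm matches the expected
  loss of \joint\ with budget $c\eps$ on every histogram, up to an additive
  $O(k/\eps)$. Its expected running time is $O(d+k^2/\eps\cdot\ln d)$.
\item If $k\ge\ln^4 d$, the lower bound is tight up to an absolute constant for
  all $c\ge1+204/k$.
\end{itemize}
The formal statements are Theorems~\ref{thm:main}, \ref{thm:lower}
and~\ref{thm:upper}.

The lower bound starts from a histogram in which pairs of items already differ
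by $\Delta$. A further $\Delta$ clients can then either tie a pair or widen its
gap to $2\Delta$, and this doubling accounts for the factor two. The algorithm
spends a small part of its budget on noisy versions of the $k$ largest scores.
Measured against these, the loss is monotone, and the rest of the budget need
not be halved. The optimal dependence on $c$ comes from showing that, after a
running maximum is taken, the noisy scores are accurate at almost all positions
where the true scores are dense. Our results are theoretical. We have neither
optimized the constants nor run experiments.

\paragraph{Organization.}
Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:prelim}
collects known tools. Section~\ref{sec:main} states the main theorem.
Sections~\ref{sec:lower} and~\ref{sec:algo} give the lower bound and the
algorithm. Section~\ref{sec:related} discusses earlier work.

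\section{Problem Description}\label{sec:problem}

The items are $[d]\doteq\{1,\dots,d\}$, and $1\le k\le d$. A \emph{histogram}
$h\in\N^d$ records the number $h[i]$ of clients who vote for item $i$, which we
call its score. The number of clients is not bounded in advance. We write
$h_{(1)}\ge\dots\ge h_{(d)}$ for the sorted scores and $\cP$ for the set of
sequences of $k$ distinct items. The \emph{loss} of $s\in\cP$ is
\[
  \cE(h,s)\doteq\max_{j\in[k]}\big(h_{(j)}-h[s_j]\big)\ \ge 0 .
\]
No $k$ items have a larger total score than the top $k$. Hence $\cE(h,s)=0$ if
and only if $h[s_j]=h_{(j)}$ for all $j$.

\smallskip\noindent\textit{Privacy Guarantee.}
Histograms $h,h'$ are \emph{neighbors} if $h'-h$ or $h-h'$ lies in $\{0,1\}^d$,
that is, if one client has joined or left.

\begin{definition}[\citep{DMNS06}]
A randomized algorithm $\cM:\N^d\to\cP$ is $\eps$-DP if
$\Pr[\cM(h)=s]\le e^{\eps}\Pr[\cM(h')=s]$ for all neighbors $h,h'$ and all
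$s\in\cP$.
\end{definition}

\noindent\textit{Benchmark.}
Let $\cJ_\eps$ denote \joint\ with budget $\eps$, so that
$\Pr[\cJ_\eps(h)=s]\propto\exp(-\eps\,\cE(h,s)/2)$.

\begin{definition}
For $c>0$, the \emph{regret} against budget $c\eps$ is
\[
  \Reg(c)\doteq\inf_{\cM\ \eps\text{-DP}}\ \sup_{h\in\N^d}
  \Big(\E\big[\cE(h,\cM(h))\big]-\E\big[\cE(h,\cJ_{c\eps}(h))\big]\Big).
\]
\end{definition}

\noindent\textit{Remark:}
The algorithm $\cM$ may depend on $d,k,\eps,c$, and its running time is
unrestricted. With $x_+\doteq\max\{x,0\}$ and $1/0\doteq\infty$, we abbreviate
\[
  L\doteq\ln\frac{ed}{k}\ \ge1,\qquad
  \Phi\doteq\min\Big\{\frac1{(2-c)_+},\ L\Big\}.
\]
From here on, all constants hidden in asymptotic notation are absolute.

\section{Preliminaries}\label{sec:prelim}

\subsection{Privacy Tools}

The first fact follows by applying the definition $\Delta$ times.

\begin{fact}[Group Privacy]\label{fact:group}
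Let $\cM$ be $\eps$-DP, and let $h$ be obtained from $g$ by adding
$\Delta\in\N$ to the scores of some set of items. Then
$\Pr[\cM(g)=s]\ge e^{-\eps\Delta}\Pr[\cM(h)=s]$ for all $s\in\cP$.
\end{fact}

\begin{fact}[Monotone Exponential Mechanism~\citep{MT07}]\label{fact:monotone}
Suppose that $f(h,s)-1\le f(h+v,s)\le f(h,s)$ for all $h$, $s$ and
$v\in\{0,1\}^d$. Then drawing $s\in\cP$ with probability proportional to
$e^{-\lambda f(h,s)}$ is $\lambda$-DP.
\end{fact}

Indeed, adding a client multiplies each weight, and hence also the sum of the
weights, by a factor in $[1,e^\lambda]$.

\begin{fact}[$\ell_\infty$ Mechanism~{\citep[Theorem~4.1]{SU16}}]\label{fact:linf}
Let $F:\N^d\to\R^k$ satisfy $\|F(h)-F(h')\|_\infty\le1$ for all neighbors. Draw
$W$ from the Gamma distribution with shape $k+1$ and rate $\rho$, and then $Z$
uniformly from $[-W,W]^k$. Then $Z$ has density proportional to
$e^{-\rho\|z\|_\infty}$, and releasing $F(h)+Z$ is $\rho$-DP.
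\end{fact}

Here $\E[W]=(k+1)/\rho$ and $\E[W^2]=(k+1)(k+2)/\rho^2$.

\subsection{\joint\ Mechanism}

The mechanism $\cJ_\eps$ is $\eps$-DP~\citep{GJMR22}. For a parameter
$\beta'\in(0,1)$, \fast\ replaces $\cE$ by $\min\{\cE,\tau\}$, where
$\tau=\lceil\frac2\eps\ln(|\cP|/\beta')\rceil$. Its loss is below $\tau$ with
probability at least $1-\beta'$~\citep[Theorem~4.1]{WZ24}. Conditioned on a loss
below $\tau$, the two mechanisms have the same distribution. This gives the next
fact.

\begin{fact}\label{fact:fast}
On every histogram, the probability that \fast\ has loss zero is at least
$1-\beta'$ times the probability that \joint\ with the same budget does.
\end{fact}

Both samplers count sequences one position at a time. For $y\in\R$, let
$C(y)\doteq|\{i\in[d]:h[i]\ge y\}|$.

\begin{fact}[Counting~\citep{GJMR22,WZ24}]\label{fact:count}
For reals $\theta_1\ge\dots\ge\theta_k$, the number of $s\in\cP$ with
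$h[s_j]\ge\theta_j$ for all $j$ is $\prod_{j\in[k]}(C(\theta_j)-j+1)_+$.
\end{fact}

The reason is that the candidate sets are nested, so the first $j-1$ choices use
up exactly $j-1$ of the candidates for position $j$. For $r\in\R$, let
$N(r)\doteq|\{s\in\cP:\cE(h,s)\le r\}|$. For $r\ge0$ we obtain
\begin{equation}\label{eq:product}
  N(r)=\prod_{j\in[k]}p_j(r),\qquad
  p_j(r)\doteq\big|\{l: j\le l\le d,\ h_{(l)}\ge h_{(j)}-r\}\big| .
\end{equation}

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$ and $1\le k\le d$.
\begin{enumerate}
\item If $0<c\le1$, then $\Reg(c)=0$.
\item If $k\ge204$ and $c\ge1+204/k$, then
\[
  \frac{k\,\Phi}{32\,\eps}\ \le\ \Reg(c)\ \le\
  O\Big(\frac k\eps\cdot\min\Big\{\frac{1}{(2-c)_+^2},\ L\Big\}\Big).
\]
\item If, in addition to the assumptions of part~2, $k\ge\ln^4d$, then
  $\Reg(c)=\Theta(k\,\Phi/\eps)$.
\end{enumerate}
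\end{theorem}

\noindent\textit{Simplification.}
Fix $c$ and let $k$ be large in terms of $c$. Part~2 then determines the order
of the regret for every $d\ge k$, up to factors that depend on $c$. It is
$k/\eps$ if $1<c<2$, and $k/\eps\cdot\ln(ed/k)$ if $c\ge2$.

\smallskip\noindent\textit{Road map.}
Part~1 is immediate. For $c\le1$ the benchmark is itself $\eps$-DP, and on a
constant histogram every output has loss zero. Section~\ref{sec:lower} proves
the lower bound. Section~\ref{sec:algo} analyzes the algorithm, and
Section~\ref{sec:together} derives the upper bounds from it.

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1$, $c>1$, $\beta\in(0,1)$ and $k\le d$, and assume that
\[
  k\cdot\min\{c-1,1\}\ \ge\ 64\ln(8/\beta).
\]
There is an integer $\Delta\ge k\Phi/(16\eps)$ such that, for every $\eps$-DP
algorithm $\cM$, some histogram $h$ satisfies
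\[
  \Pr[\cE(h,\cJ_{c\eps}(h))=0]\ge1-\frac\beta2,\qquad
  \E[\cE(h,\cJ_{c\eps}(h))]\le\frac{\beta\Delta}2,\qquad
  \Pr[\cE(h,\cM(h))\ge\Delta]\ge1-\beta .
\]
\end{theorem}

For $\beta=1/3$ we have $64\ln(8/\beta)<204$, and the two expected losses differ
by at least $2\Delta/3-\Delta/6=\Delta/2$. This is the lower bound of
Theorem~\ref{thm:main}.

The separation does not depend on how the error is measured. The $\ell_\infty$
and $\ell_1$ norms of $(h_{(j)}-h[s_j])_{j\in[k]}$ vanish when the loss does, and
they are never smaller than the loss. By Fact~\ref{fact:fast}, \fast\ with budget
$c\eps$ also has loss zero on $h$ with probability at least $1-\beta/2-\beta'$.

\subsection{Construction}

\paragraph{Parameters.}
We use $m$ pairs of items for the first $2m$ positions and a \emph{pool} of $z$
items for the last $\ell$ positions. Set
\[
  t\doteq\lfloor k/5\rfloor,\quad m\doteq2t-1,\quad \ell\doteq k-2m\ge k/5,\quad
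  G\doteq t\ln2,\quad b\doteq\ln(8/\beta).
\]
Let $z$ be the largest integer in $[\ell,d-2m]$ with
$(2-c)_+\ln\binom z\ell\le G/2$. It exists because $z=\ell$ qualifies. Set
\[
  Q\doteq\binom z\ell,\qquad H\doteq\ln Q,\qquad
  \Delta\doteq\lfloor(G+H-b)/\eps\rfloor .
\]

\begin{lemma}\label{lem:parameters}
We have
\begin{align}
  \eps\Delta&\le G+H-b,\label{eq:a}\\
  c\eps\Delta&\ge 2H+2b,\label{eq:b}\\
  c\eps\Delta&\ge G+H+b,\label{eq:c}\\
  \eps\Delta&\ge k\Phi/16.\label{eq:d}
\end{align}
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:a} holds by definition. Since $b>2$, we have $k>128$ and
hence $G\ge k/8$. The assumption of the theorem now gives $G\ge8b$ and
$(c-1)G\ge8b$. As $\eps\le1$,
\begin{equation}\label{eq:floor}
  \eps\Delta\ \ge\ H+G-b-1\ \ge\ H+3G/4 .
\end{equation}
The choice of $z$ gives $cH\ge2H-G/2$. Therefore
$c\eps\Delta\ge cH+G-b-1\ge 2H+G/2-b-1\ge2H+2b$, which is~\eqref{eq:b}. Also
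$(c-1)\eps\Delta\ge\frac34(c-1)G\ge6b$. Adding this to the first inequality
of~\eqref{eq:floor} gives~\eqref{eq:c}.

For~\eqref{eq:d}, suppose first that $z=d-2m$. Then $z/\ell\ge d/k$, so
$H\ge\ell\ln(z/\ell)\ge\frac k5\ln\frac dk$, and~\eqref{eq:floor} yields
$\eps\Delta\ge kL/16$. Otherwise $c<2$ and
$\ln\binom{z+1}\ell>\frac{G}{2(2-c)}$. We have $\binom{z+1}\ell\le(k+1)Q$ and
$\ln(k+1)\le3k/32\le3G/4$. So~\eqref{eq:floor} yields
$\eps\Delta\ge\frac{G}{2(2-c)}\ge\frac{k}{16(2-c)}$.
\end{proof}

\paragraph{Histograms.}
Split the items into \emph{blocks}: the pairs $\{u_1,v_1\},\dots,\{u_m,v_m\}$,
the pool, and the remaining items. Let $\Lambda\ge3\Delta$ be a large integer, to
be fixed in Lemma~\ref{lem:joint-good}. The \emph{reference histogram} $g$ is
\[
  g[v_j]=(m+2-j)\Lambda,\qquad g[u_j]=g[v_j]+\Delta,\qquad
  g=\Lambda\text{ on the pool},\qquad g=0\text{ elsewhere}.
\]
Let $T\subseteq[m]$ have size $t$, and let $S$ be a set of $\ell$ pool items.
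The histogram $h_{T,S}$ is obtained from $g$ by adding $\Delta$ clients, each of
whom votes for
\[
  \{u_j:j\in T\}\ \cup\ \{v_j:j\in[m]\setminus T\}\ \cup\ S .
\]
In $h_{T,S}$, the item $u_j$ leads $v_j$ by $2\Delta$ if $j\in T$, and the two
are tied otherwise. The items of $S$ lead the rest of the pool by $\Delta$.

Call $s\in\cP$ \emph{regular} if positions $2j-1$ and $2j$ hold the $j$-th pair
for every $j\in[m]$, and the last $\ell$ positions hold pool items. If $s$ is not
regular, the first offending position holds an item from a lower block, because
the higher blocks have been used up. Its loss on $h_{T,S}$ then lies between
$\Lambda-2\Delta$ and $(m+2)\Lambda$. The loss of a regular sequence is
\begin{itemize}
\item $2\Delta$ if it puts $v_j$ before $u_j$ for some $j\in T$;
\item otherwise, $\Delta$ if its last $\ell$ items do not form the set $S$;
\item otherwise, $0$.
\end{itemize}
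So exactly $N_0\doteq2^{m-t}\ell!$ sequences have loss $0$. At most $QN_0$
regular sequences have loss $\Delta$, and at most $2^tQN_0$ have loss $2\Delta$.
Every nonzero loss is at least $\Delta$.

\subsection{Separation}

\begin{lemma}\label{lem:joint-good}
For large enough $\Lambda$ and every $h=h_{T,S}$, the loss of $\cJ_{c\eps}(h)$
has expectation at most $\beta\Delta/2$, and it is zero with probability at
least $1-\beta/2$.
\end{lemma}

\begin{proof}
The total weight is at least $N_0$. By~\eqref{eq:b}, the regular sequences of
loss $\Delta$ have probability at most $Qe^{-c\eps\Delta/2}\le e^{-b}=\beta/8$.
By~\eqref{eq:c}, those of loss $2\Delta$ have probability at most
$2^tQe^{-c\eps\Delta}\le\beta/8$. The sequences that are not regular contribute
at most $(m+2)\Lambda\,|\cP|\,e^{-c\eps(\Lambda-2\Delta)/2}$ to the expected
loss. Fix $\Lambda$ so that this is at most $\beta\Delta/8$. The expected loss is
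then at most $(1+2+1)\beta\Delta/8$. Markov's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:lower}]
A permutation $\pi$ of the items acts on sequences entrywise, and on histograms
by $(\pi h)[\pi(i)]=h[i]$. Define $\bar\cM(h)\doteq\pi^{-1}\cM(\pi h)$ for a
uniformly random $\pi$. This algorithm is $\eps$-DP. If $\sigma h=h$, then
replacing $\pi$ by $\pi\sigma$ shows that
$\Pr[\bar\cM(h)=\sigma s]=\Pr[\bar\cM(h)=s]$. Two sequences of loss zero have the
same score at each position, so some such $\sigma$ maps one to the other. Hence
$\bar\cM(h)$ gives the same probability to all sequences of loss zero.

Suppose that $\bar\cM$ has loss zero with probability at least $\beta$ on every
$h_{T,S}$. If $s$ has loss zero on at least one $h_{T,S}$, then by
Fact~\ref{fact:group},
\[
  \Pr[\bar\cM(g)=s]\ \ge\ e^{-\eps\Delta}\,\beta/N_0 .
\]
This applies to every regular sequence that puts $u_j$ before $v_j$ for at least
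$t$ indices $j$: let $T$ consist of $t$ of these indices, and let $S$ be the set
of its last $\ell$ items. Since $m=2t-1$, there are $2^{m-1}Q\,\ell!$ such
sequences. Summing over them and using~\eqref{eq:a},
\[
  1\ \ge\ \beta\,2^{t-1}Q\,e^{-\eps\Delta}
   \ =\ \frac\beta2\,e^{G+H-\eps\Delta}\ \ge\ \frac\beta2\,e^{b}\ =\ 4,
\]
a contradiction.

So on some $h_{T,S}$, the algorithm $\bar\cM$ has loss zero with probability
below $\beta$. By averaging, the same is true of $\cM$ on $h\doteq\pi h_{T,S}$ for
some $\pi$. Every nonzero loss on $h$ is at least $\Delta$. Relabeling the items
does not change the distribution of the loss of \joint, so
Lemma~\ref{lem:joint-good} and~\eqref{eq:d} complete the proof.
\end{proof}

\noindent\textit{Separated Scores.}
The histograms above contain ties. The threshold $c=1$ persists when all scores
are far apart, which is the situation in which \joint\ does best in the
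experiments of~\citep{GJMR22,WZ24}.

\begin{proposition}\label{prop:noties}
For every $c>1$ and $\beta\in(0,1)$ there are $\alpha>0$ and $k_0$ with the
following property. Let $d\ge k\ge k_0$ and $0<\eps\le1$, and let $\cM$ be
$\eps$-DP. Then there is a histogram whose scores are pairwise at least
$\alpha k/\eps$ apart, on which $\cJ_{c\eps}$ returns the true top-$k$ sequence
with probability at least $1-\beta$, and $\cM$ with probability below $\beta$.
\end{proposition}

The proof is in Appendix~\ref{app:proofs}.

\section{Algorithm}\label{sec:algo}

The loss $\cE$ is not monotone, because a new client may raise $h_{(j)}$ as well
as $h[s_j]$. Our algorithm $\cA_\gamma$ replaces the values $h_{(j)}$ by private
\emph{anchors}. It has a parameter $\gamma\in(0,1/6]$ and three steps.

\begin{description}
\item[\textit{Perturbing}:] draw $W$ and $Z$ as in Fact~\ref{fact:linf} with
  $\rho=\gamma\eps$.
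\item[\textit{Anchoring}:] for $j\in[k]$, set
  $a_j\doteq\max_{j\le l\le k}\,(h_{(l)}+Z_l)$.
\item[\textit{Sampling}:] output $s\in\cP$ with probability proportional to
  $\exp\big(-(1-\gamma)\,\eps\cdot\max_{j\in[k]}(a_j-h[s_j])\big)$.
\end{description}

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1$, $1\le k\le d$, $\gamma\in(0,1/6]$ and $c\doteq2-6\gamma$. Then
$\cA_\gamma$ is $\eps$-DP, and on every histogram $h$,
\begin{align}
  \E[\cE(h,\cA_\gamma(h))]&\le\E[\cE(h,\cJ_{c\eps}(h))]
   +O\Big(\frac1{\gamma\eps}\Big(k+\min\Big\{\frac k\gamma,\
   \frac{\ln(ek)\ln(ed)}{\gamma^2}\Big\}\Big)\Big),\label{eq:instance}\\
  \E[\cE(h,\cA_\gamma(h))]&\le\frac{k\,(L+\ln L+4)}{(1-2\gamma)\,\eps}
   +O\Big(\frac k{\gamma^2\eps}\Big).\label{eq:worst}
\end{align}
With unit-cost real arithmetic, $\cA_\gamma$ can be implemented in expected time
$O(d+k^2/\eps\cdot\ln(ed)+k/(\gamma\eps))$.
\end{theorem}

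\noindent\textit{Simplification.}
Let $d/k\to\infty$ and $\gamma=L^{-1/3}$. Then~\eqref{eq:worst} is
$(1+o(1))kL/\eps$, whereas the worst-case expected loss of $\cJ_\eps$ is at least
$(2-o(1))kL/\eps$. To see the latter, give $k$ items the score
$D=\lfloor2(k\ln(d/k)-\ln L)/\eps\rfloor$ and the others the score $0$. Then
$\cJ_\eps$ has loss $D$ except with probability
$1/\big(1+(\binom dk-1)e^{-\eps D/2}\big)\le1/L$.

\smallskip
Privacy follows by composition. A client changes each $h_{(j)}$ by at most one, so
the anchors are $\gamma\eps$-DP by Fact~\ref{fact:linf}. For fixed anchors, the
last step is $(1-\gamma)\eps$-DP by Fact~\ref{fact:monotone}.

\smallskip\noindent\textit{Road map.}
Section~\ref{sec:radius} defines a radius with which both mechanisms can be
compared. Section~\ref{sec:anchors} bounds the number of additional sequences
that the anchors let in. Section~\ref{sec:together} combines the two. The
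running time is established in Appendix~\ref{app:implementation}. The histogram
is fixed from now on, and we write $\cE(s)$ for $\cE(h,s)$.

\subsection{Critical Radius}\label{sec:radius}

\begin{definition}
For $\mu>0$, let $R_\mu$ be the smallest maximizer of $N(r)e^{-\mu r}$ over
$r\ge0$.
\end{definition}

The maximum is attained, since $N$ is a nondecreasing right-continuous step
function with finitely many steps. By definition,
\begin{equation}\label{eq:tangent}
  N(x)\le N(R_\mu)\,e^{\mu(x-R_\mu)}\qquad\text{for all }x\in\R .
\end{equation}
An exponential mechanism with rate below $\mu$ rarely does much better than
$R_\mu$, and one with rate above $\mu$ rarely does much worse.

\begin{lemma}\label{lem:tails}
Let $\mu,\lambda>0$ and $R=R_\mu$.
\begin{enumerate}
\item If $\lambda<\mu$ and $s$ is drawn with probability proportional to
  $e^{-\lambda\cE(s)}$, then
  \[
    \E[\cE(s)]\ \ge\ R-\frac{1+\ln(\mu/(\mu-\lambda))}{\mu-\lambda}.
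  \]
\item Let $\lambda>\mu$ and $x_0,\Psi\ge0$. Let $f:\cP\to\R$ satisfy $f\le\cE$
  and
  \[
    |\{s:f(s)\le x\}|\le N(R)\,e^{\mu(x-R)+\Psi}\qquad\text{for all }x\ge x_0 .
  \]
  If $s$ is drawn with probability proportional to $e^{-\lambda f(s)}$, then
  \[
    \E[f(s)]\ \le\ R+x_0+\frac{\Psi+1+\ln(\lambda/(\lambda-\mu))}{\lambda-\mu}.
  \]
\end{enumerate}
\end{lemma}

The next lemma limits the growth of $N$. For $d=k$, it says that doubling the
radius multiplies the count by only $2^{O(k)}$, although there are $k!$
sequences.

\begin{lemma}\label{lem:growth}
For $0<r_0\le r$,
\[
  N(r)\le N(r_0)\cdot\Big(\big(\lceil r/r_0\rceil+1\big)\cdot\frac{ed}k\Big)^k .
\]
Consequently, $R_\mu\le\frac k\mu(L+\ln L+4)$ for every $\mu>0$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Anchoring}\label{sec:anchors}

Condition on $W$ and $Z$. Shifting all anchors by the same amount does not change
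the output distribution. So the last step draws $s$ with probability proportional
to $e^{-(1-\gamma)\eps f(s)}$, where
\[
  \theta_j\doteq a_j-W,\qquad f(s)\doteq\max_{j\in[k]}(\theta_j-h[s_j]).
\]
The $\theta_j$ are nonincreasing, and $h_{(j)}-2W\le\theta_j\le h_{(j)}$. Hence
\begin{equation}\label{eq:sandwich}
  \cE-2W\ \le\ f\ \le\ \cE .
\end{equation}
Let $\tilde N(x)\doteq|\{s:f(s)\le x\}|$. Inequality~\eqref{eq:sandwich} gives
$\tilde N(x)\le N(x+2W)$. By itself, this leads to regret $O(k/(\gamma^2\eps))$,
which misses the lower bound by a factor $1/\gamma$. To close the gap, we show
that $W$, whose order is $k/(\gamma\eps)$, can essentially be replaced by
$w\doteq k/\eps$.

\begin{definition}
A position $j\in[k]$ is \emph{loose} if $\theta_j<h_{(j)}-2w$. Let $X$ be the
largest number of loose positions $j$ whose scores $h_{(j)}$ lie in one interval
of length $2W$.
\end{definition}

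\begin{lemma}\label{lem:loose}
$\E[X]\le49\ln(ek)/\gamma^2$.
\end{lemma}

\begin{lemma}\label{lem:anchored-count}
For all $x\ge2W$, we have $\tilde N(x)\le N(x+2w)\cdot(3e)^k\cdot d^{X}$.
\end{lemma}

\begin{proof}[Proof for Lemma~\ref{lem:loose}]
Condition on $W$ only. Cut the real line into half-open cells of length $w$, and
assign position $j\in[k]$ to the cell containing $h_{(j)}$. Call $l\in[k]$
\emph{high} if $Z_l\ge W-w$. The positions are high independently, each with
probability $p\doteq\min\{1,w/(2W)\}$. If $l\ge j$ is high and lies in the same
cell as $j$, then
\[
  \theta_j\ge h_{(l)}+Z_l-W\ge h_{(j)}-2w,
\]
so $j$ is not loose. Thus a cell can have $i$ or more loose positions only if none
of its last $i$ positions is high. This has probability at most $e^{-pi}$.

At most $k$ cells contain a position. So the largest number of loose positions in
a cell exceeds $y\ge0$ with probability at most $\min\{1,ke^{-py}\}$, and its
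expectation is at most $\ln(ek)/p$. An interval of length $2W$ meets at most
$2W/w+2$ cells, and $1/p\le2W/w+2$. Therefore
\[
  \E[X\mid W]\le(2W/w+2)^2\ln(ek)\le\big(8(W/w)^2+8\big)\ln(ek).
\]
Finally, $\E[(W/w)^2]=(k+1)(k+2)/(\gamma k)^2\le6/\gamma^2$ and $8\le1/\gamma^2$.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:anchored-count}]
Put $r\doteq x+2w$. By Fact~\ref{fact:count},
$\tilde N(x)=\prod_j(C(\theta_j-x)-j+1)_+$. The $j$-th factor is at most
$p_j(r)$ if $j$ is not loose, and it is always at most $p_j(r+2W)$.
By~\eqref{eq:product},
\begin{equation}\label{eq:ratio}
  \frac{\tilde N(x)}{N(r)}\le\prod_{j\text{ loose}}\frac{p_j(r+2W)}{p_j(r)} .
\end{equation}
We treat the top $k$ items and the other items separately. For $r'\ge0$, write
$p_j(r')=q_j(r')+B(h_{(j)}-r')$, where
\[
  q_j(r')\doteq|\{l:j\le l\le k,\ h_{(l)}\ge h_{(j)}-r'\}|\ge1,\qquad
  B(y)\doteq|\{l>k:h_{(l)}\ge y\}| .
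\]
For numbers $q'\ge q\ge1$ and $B'\ge B\ge0$,
\[
  \frac{q'+B'}{q+B}=\frac{q'+B'}{q+B'}\cdot\frac{q+B'}{q+B}
  \le\frac{q'}q\cdot\frac{1+B'}{1+B}.
\]
So the right side of~\eqref{eq:ratio} is at most
\[
  \prod_{j\in[k]}\frac{q_j(r+2W)}{q_j(r)}\ \cdot\
  \prod_{j\text{ loose}}\frac{1+B(h_{(j)}-r-2W)}{1+B(h_{(j)}-r)} .
\]

The function $\prod_jq_j$ is the function $N$ of the histogram that consists of
the top $k$ items alone. Since $r+2W\le2r$, Lemma~\ref{lem:growth} with $d=k$
bounds the first product by $(3e)^k$.

For the second product, let $\omega_l\doteq\ln\frac{l-k+1}{l-k}$ for $k<l\le d$.
Telescoping gives $\ln(1+B(y))=\sum_{l>k}\omega_l\one[h_{(l)}\ge y]$ and
$\sum_{l>k}\omega_l\le\ln d$. The logarithm of the second product is therefore
\[
  \sum_{l>k}\omega_l\cdot
  \big|\{j\text{ loose}:\ h_{(l)}+r<h_{(j)}\le h_{(l)}+r+2W\}\big|
  \ \le\ X\ln d .\qedhere
\]
\end{proof}

\subsection{Accuracy}\label{sec:together}

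\begin{proof}[Proof for the accuracy bounds of Theorem~\ref{thm:upper}]
Let $\lambda\doteq(1-\gamma)\eps$, $\mu\doteq(1-2\gamma)\eps$ and $R\doteq R_\mu$.
Apply~\eqref{eq:tangent} to the bound $\tilde N(x)\le N(x+2W)$ and to the bound of
Lemma~\ref{lem:anchored-count}. Since $2\mu w\le2k$ and $\ln(3e)\le3$, all
$x\ge2W$ satisfy
\[
  \tilde N(x)\le N(R)\,e^{\mu(x-R)+\Psi},\qquad
  \Psi\doteq\min\{2\eps W,\ 5k+X\ln d\}.
\]
Lemma~\ref{lem:tails}(2) with $x_0=2W$, together with~\eqref{eq:sandwich}, gives
\[
  \E[\cE(\cA_\gamma(h))\mid W,Z]\le R+4W+\frac{\Psi+\ln(e/\gamma)}{\gamma\eps}.
\]
Now take expectations. Using $\ln(e/\gamma)\le1/\gamma$ and
Lemma~\ref{lem:loose},
\begin{gather}
  \E[\cE(\cA_\gamma(h))]\le R+\frac{4(k+1)+\E[\Psi]+1/\gamma}{\gamma\eps},
  \label{eq:ours}\\
  \E[\Psi]\le\min\Big\{\frac{2(k+1)}\gamma,\ 5k+\frac{49\ln(ek)\ln d}{\gamma^2}\Big\}.
  \label{eq:psi}
\end{gather}
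The benchmark $\cJ_{c\eps}$ has rate $c\eps/2=\mu-\gamma\eps$. By
Lemma~\ref{lem:tails}(1),
\[
  R\le\E[\cE(\cJ_{c\eps}(h))]+\frac{1/\gamma}{\gamma\eps}.
\]
Substituting this and~\eqref{eq:psi} into~\eqref{eq:ours}
proves~\eqref{eq:instance}, because $1/\gamma$ is at most each of the two terms in
the minimum there. Bounding $R$ by Lemma~\ref{lem:growth} instead
proves~\eqref{eq:worst}.
\end{proof}

\begin{proof}[Proof for the upper bounds of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:tails}(2) with $f=\cE$, $\lambda=\eps/2$, $\mu=\eps/4$ and
$x_0=\Psi=0$. With Lemma~\ref{lem:growth}, it shows that $\cJ_\eps$ has expected
loss $O(kL/\eps)$ on every histogram. Hence $\Reg(c)=O(kL/\eps)$ for every $c$.

For $1<c<2$, use $\cA_\gamma$ with $\gamma=(2-c)/6$. The first term in the minimum
of~\eqref{eq:instance} gives $\Reg(c)=O(k/((2-c)^2\eps))$. This completes part~2.

In part~3, only the case $\Phi=1/(2-c)<L$ remains. There $1/\gamma<6L\le6\ln d$,
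so the second term in the minimum is $O(\ln^4d)=O(k)$. Hence
$\Reg(c)=O(k/(\gamma\eps))=O(k\Phi/\eps)$.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Comparison with \joint\ and \fast.}
The loss function and the position-by-position count are due to Gillenwater et
al.~\citep{GJMR22}. Our implementation uses the pruning idea of Wu and
Zhang~\citep{WZ24}. Both papers bound the loss by the generic guarantee of the
exponential mechanism, which is about $\frac2\eps\ln|\cP|$. Gillenwater et al.\
also describe a permute-and-flip~\citep{MS20} variant. They note that it could in
principle improve the utility by up to a factor of two, but that the gain appears
negligible on typical data. Theorem~\ref{thm:lower} shows that, for large $k$, no
$\eps$-DP variant is worth a constant factor in the budget on all inputs.

\paragraph{The Factor Two.}
McSherry and Talwar~\citep{MT07} observed that monotone scores do not need the
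factor two. This settles $k=1$. It also settles unordered selection when a set is
scored by its weakest item, as in one of the mechanisms of Shekelyan and
Loukides~\citep{SL22}. Liu and Talwar~\citep{LT19} show that a factor of two is
necessary in the different problem of selecting among private candidates. We are
not aware of an earlier result on whether it is necessary for ordered top-$k$
selection.

\paragraph{Noisy Sorted Scores.}
Our first step is the mechanism of Steinke and Ullman~\citep{SU16}, which is a
$K$-norm mechanism in the sense of Hardt and Talwar~\citep{HT10}. Hay et
al.~\citep{HRMS10} showed that restoring the order of noisy sorted counts reduces
the error where many counts coincide. Lemma~\ref{lem:loose} uses a one-sided form
of this effect.

\paragraph{Utility Lower Bound.}
The bounds of Bafna and Ullman~\citep{BU17} and of Steinke and Ullman~\citep{SU17}
concern the worst case under approximate privacy. Asi and Duchi~\citep{AD20}
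compare mechanisms input by input, allowing constant factors in the privacy
parameter. Our regret takes a similar view and asks for the exact factor. The
proofs in Section~\ref{sec:lower} build on the packing method~\citep{HT10}. The
usual packing is centered at a constant histogram. It creates gaps of $\Delta$
with $\Delta$ clients, and so it separates only for $c>2$. Reaching $c=1$ uses a
center that already has gaps, and the rate $1/(2-c)$ uses both kinds of block in
one histogram.

\paragraph{Limitations.}
For $k<\ln^4d$ and $c$ close to $2$, the two bounds in Theorem~\ref{thm:main}(2)
can differ by a factor of order up to $1/(2-c)$. The upper bounds concern the loss
$\cE$. We do not claim them for the $\ell_\infty$ or $\ell_1$ error.

\begin{thebibliography}{99}
\bibitem{AD20} H.~Asi and J.~C. Duchi. Near instance-optimality in differential
privacy. arXiv:2005.10630, 2020.
\bibitem{BU17} M.~Bafna and J.~Ullman. The price of selection in differential
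privacy. In \emph{COLT}, 2017.
\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise
to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{GJMR22} J.~Gillenwater, M.~Joseph, A.~Mu\~noz Medina, and M.~Ribero. A
joint exponential mechanism for differentially private top-$k$. In \emph{ICML},
2022. arXiv:2201.12333.
\bibitem{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In
\emph{STOC}, 2010.
\bibitem{HRMS10} M.~Hay, V.~Rastogi, G.~Miklau, and D.~Suciu. Boosting the accuracy
of differentially private histograms through consistency. \emph{PVLDB}, 3(1), 2010.
\bibitem{LT19} J.~Liu and K.~Talwar. Private selection from private candidates. In
\emph{STOC}, 2019.
\bibitem{MS20} R.~McKenna and D.~Sheldon. Permute-and-flip: A new mechanism for
differentially private selection. In \emph{NeurIPS}, 2020.
\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential
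privacy. In \emph{FOCS}, 2007.
\bibitem{SL22} M.~Shekelyan and G.~Loukides. Differentially private top-$k$
selection via canonical Lipschitz mechanism. arXiv:2201.13376, 2022.
\bibitem{SU16} T.~Steinke and J.~Ullman. Between pure and approximate differential
privacy. \emph{Journal of Privacy and Confidentiality}, 7(2), 2016.
arXiv:1501.06095.
\bibitem{SU17} T.~Steinke and J.~Ullman. Tight lower bounds for differentially
private selection. In \emph{FOCS}, 2017.
\bibitem{WZ24} H.~Wu and H.~Zhang. Faster differentially private top-$k$ selection:
A joint exponential mechanism with pruning. arXiv:2411.09552, 2024.
\end{thebibliography}

\appendix

\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof for Proposition~\ref{prop:noties}]
Fix a positive integer $\nu$ with $(2\nu+1)/c<2\nu$, and set
\[
  n\doteq\Big\lfloor\frac k{4\nu}\Big\rfloor,\qquad
  \eta\doteq\Big\lceil\frac{n\ln2+\ln(4/\beta)}{c\eps}\Big\rceil,\qquad
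  \Delta\doteq(2\nu+1)\eta .
\]
Form $\nu$ groups, each with $2n$ pairs $\{u,v\}$ of items. Every pair is a block,
and every other item is a block by itself. In the reference histogram $g$, the
blocks are at least $\Lambda$ apart for a large $\Lambda$, and the pairs are on
top. In each pair of group $i\in[\nu]$, the item $u$ leads $v$ by $(2i-1)\eta$.

Let $T$ be a set of pairs that contains exactly $n$ pairs from each group. Obtain
$h_T$ from $g$ by adding $\Delta$ to $u$ in the pairs of $T$, and to $v$ in the
other pairs. In group $i$, either $u$ now leads by $2(\nu+i)\eta$, or $v$ leads by
$2(\nu+1-i)\eta$. So each of the values $2\eta,4\eta,\dots,4\nu\eta$ is the gap of
exactly $n$ pairs. All scores are at least $2\eta$ apart. For $k\ge4\nu$, this is
at least $\alpha k/\eps$ for some $\alpha>0$ that depends only on $c$.

Consider the sequences that take each position from the correct block. One of them
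is the true top-$k$ sequence, which has weight $1$. Every other one has loss
$2i\eta$ for some $i\in[2\nu]$, and at most $2^{ni}$ have this loss. Under
$\cJ_{c\eps}$ their total weight is at most
\[
  \sum_{i\ge1}2^{ni}e^{-c\eps i\eta}\le\sum_{i\ge1}(\beta/4)^i\le\beta/3 .
\]
The weight of all remaining sequences tends to $0$ as $\Lambda\to\infty$. For large
$\Lambda$, the mechanism $\cJ_{c\eps}$ is therefore right with probability at least
$1-\beta$ on every $h_T$.

The $\binom{2n}n^\nu$ histograms $h_T$ have distinct true top-$k$ sequences. If
$\cM$ were right with probability at least $\beta$ on all of them, then
Fact~\ref{fact:group} would give $\beta\binom{2n}n^\nu e^{-\eps\Delta}\le1$. Using
$\binom{2n}n\ge4^n/(2n+1)$ and $\eps\le1$, we would get
\[
  2\nu n\ln2-\nu\ln(2n+1)-\ln\frac1\beta\ \le\ \eps\Delta\ \le\
  \frac{2\nu+1}c\,n\ln2+(2\nu+1)\Big(\ln\frac4\beta+1\Big).
\]
By the choice of $\nu$, this is false once $k$ is large in terms of $c$ and $\beta$.
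\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:tails}]
We use the following bound twice. If $K\ge1$ and $\Pr[Y>y]\le Ke^{-\rho y}$ for all
$y\ge0$, then $\E[Y]\le\int_0^\infty\min\{1,Ke^{-\rho y}\}\,dy=(1+\ln K)/\rho$. In
both parts, the total weight is at least $N(R)e^{-\lambda R}$. In part~2 this uses
$f\le\cE$.

\emph{Part 1.} Let $y\ge0$ and $x_1\doteq R-y$. If $\cE(s)\le x_1$, then
$e^{-\lambda\cE(s)}=e^{-\lambda x_1}+\lambda\int_{\cE(s)}^{x_1}e^{-\lambda x}dx$.
Summing over these $s$ and applying~\eqref{eq:tangent},
\begin{align*}
  \sum_{s:\,\cE(s)\le x_1}e^{-\lambda\cE(s)}
  &=N(x_1)e^{-\lambda x_1}+\lambda\int_{-\infty}^{x_1}N(x)e^{-\lambda x}\,dx\\
  &\le N(R)e^{-\lambda R}\Big(1+\frac\lambda{\mu-\lambda}\Big)e^{-(\mu-\lambda)y}.
\end{align*}
Hence $\Pr[R-\cE(s)>y]\le\frac\mu{\mu-\lambda}e^{-(\mu-\lambda)y}$, and the claim
follows.

\emph{Part 2.} Let $y\ge0$ and $x_1\doteq R+x_0+y\ge x_0$. Since
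$e^{-\lambda f(s)}=\lambda\int_{f(s)}^\infty e^{-\lambda x}dx$,
\begin{align*}
  \sum_{s:\,f(s)>x_1}e^{-\lambda f(s)}
  &\le\lambda\int_{x_1}^\infty|\{s:f(s)\le x\}|\,e^{-\lambda x}\,dx\\
  &\le N(R)e^{-\lambda R}\,\frac{\lambda e^{\Psi}}{\lambda-\mu}\,
     e^{-(\lambda-\mu)(x_1-R)} .
\end{align*}
Hence
$\Pr[f(s)-R-x_0>y]\le\frac{\lambda e^\Psi}{\lambda-\mu}e^{-(\lambda-\mu)y}$, and the
claim follows.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:growth}]
For $i\ge0$, let $I_i\doteq(h_{(1)}-(i+1)r_0,\ h_{(1)}-ir_0]$. Let $n_i$ be the
number of positions $j\in[k]$ with $h_{(j)}\in I_i$. Put
$A\doteq\lceil r/r_0\rceil$, and let $P_i$ be the number of items with scores in
$I_i\cup\dots\cup I_{i+A}$. Then $\sum_in_i=k$ and $\sum_iP_i\le(A+1)d$.

Suppose that $h_{(j)}\in I_i$. Then $p_j(r)\le P_i$. Also, $p_j(r_0)$ counts every
position $l\in[k]$ with $l\ge j$ and $h_{(l)}\in I_i$. So the product of $p_j(r_0)$
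over the $n_i$ positions in $I_i$ is at least $n_i!\ge(n_i/e)^{n_i}$.
By~\eqref{eq:product} and the concavity of the logarithm,
\[
  \ln\frac{N(r)}{N(r_0)}\le\sum_{i:\,n_i>0}n_i\ln\frac{eP_i}{n_i}
  \le k\ln\frac{e\sum_iP_i}k\le k\ln\frac{(A+1)ed}k .
\]

For the second claim, take $r_0=k/\mu$ and write $R_\mu=\xi r_0$. We may assume
$\xi\ge1$. From $N(R_\mu)e^{-\mu R_\mu}\ge N(r_0)e^{-\mu r_0}$ and the first claim,
\[
  \xi-1\le L+\ln(\xi+2).
\]
Since $\ln(\xi+2)\le\ln2+\xi/2$, this gives $\xi\le2L+4$, and so $\xi+2\le8L$.
Substituting back yields $\xi\le L+\ln L+1+\ln8\le L+\ln L+4$.
\end{proof}

\section{Implementation Details}\label{app:implementation}

We prove the running time in Theorem~\ref{thm:upper}. Arithmetic operations,
rounding, exponentials, logarithms and uniform random draws have unit cost. Finding
and sorting the top $k$ scores, and then computing the anchors, takes
$O(d+k\log k)$ time. For the last step we sample from a pruned distribution, as
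in~\citep{WZ24}, and correct it by rejection.

\paragraph{Rounding and Pruning.}
Let $\lambda\doteq(1-\gamma)\eps\ge\eps/2$ and
$\tau\doteq\lceil\frac2\eps\ln(2|\cP|)\rceil$. Put
$\kappa\doteq\max_j(\lfloor a_j\rfloor-h_{(j)})$ and
$\bar a_j\doteq\lfloor a_j\rfloor-\kappa$. Define
\[
  f_0(s)\doteq\max_j(\bar a_j-h[s_j]),\qquad
  f_1(s)\doteq\max_j(a_j-\kappa-h[s_j]).
\]
The target distribution is proportional to $e^{-\lambda f_1}$, and
$f_0\le f_1\le f_0+1$. The integers $\bar a_j$ are nonincreasing, and
$\bar a_j\le h_{(j)}$ with equality for some $j$. By Fact~\ref{fact:count}, the
minimum of $f_0$ is therefore $0$.

We propose $s$ with probability proportional to $e^{-\lambda\min\{f_0(s),\tau\}}$,
and accept it with probability $e^{-\lambda(f_1(s)-\min\{f_0(s),\tau\})}$. An
accepted proposal has exactly the target distribution. A proposal has $f_0\ge\tau$
with probability at most $|\cP|e^{-\lambda\tau}\le1/2$. Otherwise it is accepted
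with probability at least $1/e$. So the expected number of proposals is at most
$2e$.

\paragraph{Drawing a Proposal.}
Since $f_0$ takes nonnegative integer values,
\[
  e^{-\lambda\min\{f_0(s),\tau\}}
  =e^{-\lambda\tau}+\sum_{r=0}^{\tau-1}\big(e^{-\lambda r}-e^{-\lambda(r+1)}\big)
   \,\one[f_0(s)\le r].
\]
The proposal is thus a mixture of the uniform distributions on $\cP$ and on the sets
$\{s:f_0(s)\le r\}$ for $0\le r<\tau$. The weight of each component is its
coefficient times its size, and
$|\{s:f_0(s)\le r\}|=\prod_j(C(\bar a_j-r)-j+1)$.

Only items with score at least $\bar a_k-\tau$ occur in these sets. Since
$\kappa\le W$, we have $\bar a_k\ge h_{(k)}-2W-1$. Those of the items with score
above $h_{(k)}$ are already sorted, and counting sort handles the others in
$O(d+W+\tau)$ time. One merge with the sorted list gives all values $C(\bar a_j)$.
With a hash table of score multiplicities, each $C(\bar a_j-r)$ is obtained from
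$C(\bar a_j-r+1)$ in constant expected time. All mixture weights are then available
after a further $O(d+k\tau)$ expected time.

After choosing a component, we fill positions $1,\dots,k$ in turn, each with a
uniformly random unused candidate. The number of choices at each position does not
depend on the earlier choices, so the result is uniform on the component. The
candidate sets are nested, so the unused candidates can be kept in one array, and
this takes $O(d)$ time.

Since $\log k=O(\tau)$, the total expected time is
$O(d+k\tau+\E[W])=O(d+k^2/\eps\cdot\ln(ed)+k/(\gamma\eps))$. This completes the
proof of Theorem~\ref{thm:upper}.

\end{document}
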